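# The exact price of both worlds: Optimal error exponents for stochastic & adversarial best-arm identification

Claude

*Autonomous unpublished manuscript*

**Abstract.** A learner samples $K$ arms for $n$ rounds and then names the best one, without knowing whether the rewards are i.i.d. or adversarial. Abbasi-Yadkori et al. determined the stochastic error exponent of such a learner up to a factor of order $\ln^2K$. We ask: *Exactly which pairs of exponents can one learner achieve?* Write the stochastic exponent as $A/(H_{\rm BOB}\ln K)$ and the adversarial one as $B/H_{\rm UNIF}$. First, we show that every learner obeys $A/2+B\le1+o(1)$ as $K\to\infty$. For anytime robust learners, we also prove $A\le2-\Omega(1/\sqrt{\ln K})$ and a lower bound for each gap profile. Finally, we give an anytime algorithm that matches all three bounds. The achievable pairs thus converge to the triangle $A/2+B\le1$, and the best anytime robust constant is $2-\Theta(1/\sqrt{\ln K})$.

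## 1. Introduction

Adaptive sampling speeds up best-arm identification when rewards are i.i.d. It also creates a weakness: an arm that looks poor is rarely observed, so an adversary can make it the best arm unnoticed. Abbasi-Yadkori, Bartlett, Gabillon, Malek and Valko (2018, revised 2026) formalized this conflict as the *best of both worlds* (BOB) problem. With the complexities recalled in Section 2, their anytime learner P1 guarantees

$$
e_{\rm STO}(n)\le2K^3n\exp\Big(-\frac{n}{256\,H_{\rm BOB}\,(\overline{\log}K)^2}\Big),\qquad
e_{\rm ADV}(n)\le K\exp\Big(-\frac{3n}{40\,H_{\rm UNIF}\,\overline{\log}K}\Big),
$$

where $\overline{\log}K=\sum_{r\le K}1/r$. Their lower bound rules out the stochastic exponent $2048/H_{\rm BOB}$ for robust learners. This leaves open the right power of the logarithm, the leading constants, and *how much of one exponent must be given up for the other*.

Reaching the leading constant is a **challenge** because the learner cannot waste any fixed fraction of its budget. The same samples must guide the allocation and produce unbiased estimates. Bad luck then hurts the best arm twice: it lowers the arm's estimate, and it makes the arm's later estimates noisier.

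**Our contributions.** We prove matching upper and lower bounds of three kinds.

1. *The trade-off.* For every $\alpha\in[0,1]$, one anytime learner has the exponents
$$\frac{2\alpha-o(1)}{H_{\rm BOB}\ln K}\ \ \text{(stochastic)}\qquad\text{and}\qquad\frac{1-\alpha-o(1)}{H_{\rm UNIF}}\ \ \text{(adversarial)}.$$
No learner, even one that knows $n$, improves either leading constant without losing in the other.
2. *The second-order term.* The best stochastic exponent that an anytime robust learner can guarantee in terms of $H_{\rm BOB}$ is
$$\frac{2}{H_{\rm BOB}\,\big(\ln K+\Theta(\sqrt{\ln K})\big)}.$$
3. *Each gap profile.* For anytime robust learners, the complexity of a given profile is $H_\Sigma=\sum_k1/(\Delta_{(1)}\Delta_{(k)})$. The optimal exponent is always of order $1/H_\Sigma$. It is $(2+o(1))/H_\Sigma$ when the gaps are small and many arms contribute to the sum.

**Related work.** The closest work is that of Abbasi-Yadkori et al. We take from it the model, sampling by estimated rank, Zipf weights, the suggestion to mix in uniform sampling, and adversaries that switch after an initial phase. Xiong et al. (2024) extend P1 to linear bandits, with logarithmic losses. Maynard-Zhang et al. (2026) study the purely non-stationary linear problem.

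For i.i.d. rewards alone, Carpentier and Locatelli (2016) showed that the factor $\ln K$ paid by Audibert et al. (2010) and Karnin et al. (2013) is necessary. Khair and Komiyama (2026) found the leading constant for Gaussian arms, a known horizon and the complexity $\sum_k\Delta_k^{-2}$. Komiyama et al. (2025) give an anytime learner that is optimal up to a constant factor. None of these results covers adversarial rewards.

Steering the allocation by the means of earlier batches also appears in the delayed tracking of Komiyama et al. (2022). Our lower bounds use the change of measure of Kaufmann et al. (2016). The stochastic half of Theorem 1 adapts the construction of Carpentier and Locatelli, with widely separated gaps as in Degenne (2023) and Goldberger (2026). Lemma 7 is a Hoeffding bound for completely randomized experiments; see Sandoval et al. (2026) and Freidling (2026) for related inequalities.

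## 2. Problem formulation and error exponents

There are $K\ge2$ arms and a table $g\in[0,1]^{K\times n}$, generated independently of the learner's randomness. At round $t$ the learner pulls $I_t$ and sees $g_{I_t,t}$. After round $n$ it recommends $J_n$. A learner is *anytime* if its sampling rule does not depend on $n$. The letters $C,c$ denote positive universal constants.

**Adversarial case.** The table is fixed in advance. The best arm maximizes $G_k=\sum_tg_{k,t}$, and $n\Delta^g_{(1)}>0$ is its lead over the runner-up. We write $e_g(n)$ for the probability of error, and set
$$\bar e(n,\Delta)=\sup_{g:\ \Delta^g_{(1)}\ge\Delta}e_g(n),\qquad \mathcal E_{\rm ADV}(\Delta)=\liminf_{n\to\infty}-\tfrac1n\ln\bar e(n,\Delta).$$
A learner is *robust* if $\bar e(n,\Delta)\to0$ for every $\Delta\in(0,1]$.

**Stochastic case.** In a problem $\nu$, the columns of $g$ are i.i.d., with means $\mu_{(1)}>\mu_{(2)}\ge\dots\ge\mu_{(K)}$. The gaps are $\Delta_{(r)}=\mu_{(1)}-\mu_{(r)}$ for $r\ge2$, and $\Delta_{(1)}=\Delta_{(2)}$. We write $e_\nu(n)$ for the probability of missing the arm of largest mean, and $\mathcal E(\nu)=\liminf_n-\frac1n\ln e_\nu(n)$.

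**Notions of complexity.** A *weight vector* satisfies $w_1\ge\dots\ge w_K>0$ and $\sum_rw_r\le1$. Define
$$H_{\rm UNIF}=\frac K{\Delta_{(1)}^2},\quad H_{\rm BOB}=\max_r\frac r{\Delta_{(1)}\Delta_{(r)}},\quad H_\Sigma=\sum_r\frac1{\Delta_{(1)}\Delta_{(r)}},\quad H_w=\max_r\frac1{w_r\Delta_{(1)}\Delta_{(r)}}.$$
The first two are those of Abbasi-Yadkori et al. We have $H_{\rm BOB}\le H_\Sigma\le H_{\rm BOB}\overline{\log}K$. A learner *achieves* the pair $(A,B)\in[0,\infty)^2$ if, for all $\nu$ and all $\Delta\in(0,1]$,
$$\mathcal E(\nu)\ge\frac{A}{H_{\rm BOB}(\nu)\ln K}\qquad\text{and}\qquad\mathcal E_{\rm ADV}(\Delta)\ge\frac{B\Delta^2}K.$$

**Class of problems.** A *profile* is a sequence $0<\Delta_1=\Delta_2\le\dots\le\Delta_K\le1/8$. Its class $\boldsymbol\Delta_1$ contains the stochastic problems in which one arm has gap $\Delta_1$ and every other arm $k$ has gap $\Delta_k$. This is the narrowest of the classes used by Abbasi-Yadkori et al.

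## 3. The limits of the best of both worlds

**What does one exponent cost the other?** Our first bound holds for all learners.

**Theorem 1 (Lower bound for the trade-off).** *For all sufficiently large $K$, every achievable pair satisfies*
$$\frac A2+B\le1+C\,\frac{\ln\ln K}{\ln K}.$$

**Sketch of the proof** *(full proof in Appendix B.1)*: Run the learner on a problem whose gaps grow very fast. The stochastic guarantee forces it to give the $k$-th arm a share $A/(2k\ln K)$ of the pulls. The adversarial guarantee forces a share of about $B/K$ on all arms but one. The first demand falls almost entirely on $o(K)$ arms, so the two demands add.

**How close can a robust learner get to $A=2$?** For anytime learners, the loss is at least of order $1/\sqrt{\ln K}$.

**Theorem 2 (Lower bound for the second-order term).** *For all sufficiently large $K$, an anytime robust learner that achieves $(A,0)$ has $A\le2-c/\sqrt{\ln K}$.*

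**Sketch of the proof** *(full proof in Appendix B.2)*: If $A$ is very close to $2$, almost the whole budget is committed to the trailing arms. The adversary first hides the best arm among them. It then lowers that arm slightly for the rest of the game, and the learner has too few spare pulls to notice.

**What is the complexity of a given profile?** An anytime learner must defend all arms at the same moment. This turns the maximum in $H_{\rm BOB}$ into a sum.

**Theorem 3 (Lower bound for each profile).** *For every profile and every anytime robust learner, some Bernoulli problem $\nu\in\boldsymbol\Delta_1$ has*
$$\mathcal E(\nu)\le\frac{2}{(1-4\Delta_K^2)\,H_\Sigma},$$
*where $H_\Sigma$ is computed from the profile.*

**Sketch of the proof** *(full proof in Appendix B.3)*: Lowering the best arm by $\Delta_k$ for $t$ rounds cancels its lead at horizon $t\Delta_k/\Delta_1$. We use a different horizon for each $k$, so that all $K$ constraints concern the same first $t$ pulls.

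## 4. An anytime algorithm with optimal exponents for stochastic & adversarial rewards

Our learner, LastRank, works in slowly growing batches. It takes a weight vector $w$ and a number $\eta\le2^{-36}$ with $1/\eta$ an integer. Set
$$m=\eta^{-3},\qquad s=\max_{r\le\min(K,\eta^{-4})}r\,w_r,\qquad\kappa=\frac{1+\eta+25s/\eta}{1-\eta}.$$
The shifted weights are $\widetilde w_R=w_{R-m}$ for $R>m$, and $\widetilde w_R=w_K$ for $R\le m$. The batch lengths are $\tau_1=K/\eta$ and $\tau_{b+1}=\lfloor(1+\eta)\tau_b\rfloor$.

> Start from the ranks $R_{k,0}=k$. **For** batch $b=1,2,\dots$
>
> ▶ Give each arm $k$ the score
> $$q_{k,b}=\widetilde w_{R_{k,b-1}}+\frac\eta K+\frac s\eta\sum_{d=1}^b\big(d\,R_{k,b-d}\big)^{-5/4}.$$
> ▶ Choose integers $N_{k,b}\ge\tau_bq_{k,b}/\kappa$ that sum to $\tau_b$, and set $p_{k,b}=N_{k,b}/\tau_b$.
>
> ▶ Pull each arm $k$ exactly $N_{k,b}$ times, in a uniformly random order.
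>
> ▶ Let $X_{k,b}$ be the average reward of arm $k$ *in this batch only*. Let $R_{k,b}$ be its rank in decreasing order, with ties broken by index.
>
> **Recommend**, after any round $n$, an arm that maximizes
> $$\widehat G_k=\sum_b\ \sum_{t\le n\text{ in batch }b}\frac{g_{k,t}\mathbf 1\{I_t=k\}}{p_{k,b}}.$$

*Figure 1: The LastRank algorithm.*

P1 ranks the arms by their cumulative estimates, so one unlucky stretch can penalize the best arm for a long time. LastRank forgets a bad batch at once. The last term of the score makes it remember a good batch for longer.

**Theorem 4 (Upper bounds for LastRank).** *Let $\varepsilon=\eta+s/\eta$. For every $n$, every stochastic problem $\nu$ and every table $g$ with a unique best arm,*
$$e_\nu(n)\le\exp\Big(\eta^{-5}\ln^2K-\frac{2n}{(1+C\varepsilon)H_w(\nu)}\Big),\qquad e_g(n)\le K\exp\Big(\frac1\eta-\frac{n\,w_K\,(\Delta^g_{(1)})^2}{1+C\varepsilon}\Big).$$

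**Sketch of the proof** *(full proof in Appendix C)*: In the *adversarial case*, the random order makes $\widehat G_k$ unbiased, and every arm has a share of at least $w_K/\kappa$.

In the *stochastic case*, let $a\approx\min_rw_r\Delta_{(r)}$. Suppose that the best arm falls short of its mean by $x$ in one batch. It then lands among the arms of gap about $x$, so its next share is at least about $a/x$. A shortfall $x'$ in the next batch, of length $\tau$, therefore has log-probability at most about
$$-2a\tau x'^2/x\le-2a\tau(2x'-x).$$
These terms telescope. A total shortfall $n\Delta_{(1)}$ thus has log-probability at most about $-2an\Delta_{(1)}\approx-2n/H_w$.

Two other sources of error must be negligible. Lucky arms can push the best arm further down the ranking, but because of the shift it takes about $m$ of them to matter. A competitor can also be overestimated, but it then reaches a top rank, and the last term of the score keeps it closely observed.

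**Corollary 5 (Optimal exponents).**

1. *For every $K\ge2$ and $\alpha\in[0,1]$, an anytime robust learner achieves $(2\alpha,\,1-\alpha)/(1+C/\sqrt{\ln K})$. As $K\to\infty$, the set of achievable pairs converges to $\{(A,B)\in[0,\infty)^2:A/2+B\le1\}$.*
2. *The supremum of $A$ over anytime robust learners is $2-\Theta(1/\sqrt{\ln K})$ as $K\to\infty$.*
3. *For every profile, let $N=\sum_k\Delta_1/\Delta_k$. An anytime robust learner, tuned to the profile, has $\mathcal E(\nu)\ge2/\big((1+CN^{-1/6})H_\Sigma\big)$ for all $\nu\in\boldsymbol\Delta_1$.*

The proof is in Appendix D. Parts 1 and 2 use $w_r=\alpha/(r\overline{\log}K)+(1-\alpha)/K$, which needs no knowledge of the problem. Part 3 and Theorem 3 give the optimal anytime robust exponent in the following regimes, as $K\to\infty$ and $\Delta_K\to0$.

**▶ Flat regime.** If all gaps are equal, the optimum is $(2+o(1))/H_{\rm BOB}$.

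**▶ Linear gaps.** If $\Delta_r=r\Delta_1/2$ for $r\ge2$, the optimum is $(2+o(1))/(H_{\rm BOB}\ln K)$. The logarithm is necessary even when the profile is known.

**▶ Square-root gaps.** If $\Delta_r=\Delta_1\sqrt{r/2}$ for $r\ge2$, then $H_\Sigma\sim2H_{\rm BOB}$ and the optimum is $(1+o(1))/H_{\rm BOB}$.

**Remark.** A single learner has the optimal order in all three regimes, and is also optimal up to a constant against adversaries (Appendix D).

## 5. Limitations and possible extensions

**Finite budgets.** The constants are sharp when $n\to\infty$ first and $K\to\infty$ second. The universal constants are large and have not been optimized. The stochastic prefactor does not depend on $n$, but it is quasi-polynomial in $K$.

For $\eta=2^{-36}$ and $\alpha=1/2$, this prefactor never makes the bound worse in order than the bound for P1 quoted in Section 1. Indeed, since $e_\nu(n)\le1$, we may raise our bound to the power $\eta^5/\ln K$. This gives $e_\nu(n)\le K\exp(-cn/(H_{\rm BOB}\ln^2K))$ for all $n$.

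**Known horizons.** Theorem 1 and the triangle of Corollary 5 cover learners that know $n$. Theorems 2 and 3 use the anytime property, and we do not claim them without it.

**Adaptive adversaries.** Our analysis needs the table to be independent of the order of the pulls. The trade-off against adaptive adversaries is left open.

## Appendix A. Change of measure

A *model* $P$ is a random table with independent Bernoulli entries of means $P_{k,t}\in[1/4,7/8]$. We use the same letter for the law of the interaction. For two models, set
$$\mathcal I(P,P')=\sum_{t\le n}\mathrm{kl}(P_{I_t,t},P'_{I_t,t}),$$
where $\mathrm{kl}$ is the Bernoulli relative entropy. Since $\partial_u^2\mathrm{kl}(u,v)=1/(u(1-u))$, Taylor's formula gives
$$\mathrm{kl}(u,v)\le\frac{2(u-v)^2}{1-4z^2}\qquad\text{for }u,v\in[\tfrac12-z,\tfrac12+z].\tag{1}$$

**Lemma 6.** *Let $E$ be an event determined by the pulls, the observed rewards and $J_n$.*

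*(a) $\mathbb E_P\,\mathcal I(P,P')\ge P(E)\ln(1/P'(E))-\ln2$.*

*(b) If $P(E\cap\{\mathcal I(P,P')\le x\})\ge\rho>0$, then $P'(E)\ge\frac\rho2\exp(-x-\sqrt{6n/\rho})$.*

*(c) Let the learner be robust, and let $\nu$ be a Bernoulli problem with best arm $k$. Let $P^n$ be models for infinitely many horizons $n$. Assume that all means of $\nu$ and $P^n$ lie in $[1/4,3/4]$, and that $\max_{l\ne k}\mathbb E_{P^n}G_l\ge\mathbb E_{P^n}G_k-o(n)$. Then*
$$\liminf_n\tfrac1n\,\mathbb E_{P^n}\mathcal I(P^n,\nu)\ge\mathcal E(\nu).$$

*Proof.* The log-likelihood ratio $\mathcal L$ of the transcript is the sum of those of the observed rewards. Under $P$, the difference $\mathcal L-\mathcal I$ is a sum of martingale differences, each with conditional range at most $\ln21$. So it has mean zero and variance at most $3n$.

Data processing gives $\mathbb E_P\mathcal L\ge\mathrm{kl}(P(E),P'(E))$, which implies (a).

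For (b), Chebyshev's inequality shows that $E\cap\{\mathcal L\le x+\sqrt{6n/\rho}\}$ has $P$-probability at least $\rho/2$. Integrate $e^{-\mathcal L}$ over this event.

For (c), fix $\zeta\in(0,1)$ and let $l\ne k$ attain the maximum. Raise the mean of arm $l$ by $1/8$ in the last $\lceil\zeta n\rceil$ rounds. Each round contributes at most $2$ to $\mathcal I$, so its expectation grows by at most $2\lceil\zeta n\rceil$. By Hoeffding's inequality, with probability tending to one, the new table has best arm $l$ and gap at least $\zeta/16$. Robustness then implies that $J_n\ne k$ with probability tending to one. Apply (a) to this event, with $P'=\nu$, and let $\zeta\to0$. ∎

## Appendix B. Lower bounds in the best of both worlds

Let $T_k(t)$ be the number of pulls of arm $k$ in the first $t$ rounds.

### B.1 Proof of Theorem 1

Fix $K\ge5$ and a small $\epsilon<1/K$. Let $d_k=\epsilon^{2(K+1-k)}$, and let $Q$ be the Bernoulli problem with means $1/2-d_k$. Pass to a sequence of horizons along which $\mathbb E_QT_k(n)/n\to p_k$ for all $k$. All means below are within $2\epsilon$ of $1/2$. By (1), $\mathrm{kl}(u,v)\le2\chi(u-v)^2$ for these means, with $\chi=1/(1-16\epsilon^2)$.

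**The stochastic constraint.** For $k\ge2$, obtain $\nu^k$ from $Q$ by raising arm $k$ by $D=d_k/\epsilon$. Arm $k$ becomes the best. The first $k$ sorted gaps lie in $[(1-\epsilon)D,D]$, and the others are at least $D/\epsilon\ge KD$. Hence $H_{\rm BOB}(\nu^k)\le k/((1-\epsilon)D)^2$.

If $A>0$, then $Q(J_n=1)\to1$, and Lemma 6(a) gives $\mathcal E(\nu^k)\le2\chi p_kD^2$. Therefore
$$p_k\ge\frac{(1-\epsilon)^2}{\chi}\cdot\frac{A}{2k\ln K}\qquad(k\ge2).\tag{2}$$
This also holds when $A=0$.

**The adversarial constraint.** Let $i,k$ be two arms with the smallest values of $p$, and let $\bar p=(p_i+p_k)/2\le1/K$. Put $\delta=\epsilon^2$ and $n_1=\lfloor(1-\epsilon)n\rfloor$.

The model $P^0$ equals $Q$, except that after round $n_1$ each arm $l\in\{i,k\}$ is raised by $(d_l+\delta)/\epsilon$. These two arms have expected total $n(1/2+\delta)+O(1)$. All other arms have expected total at most $n/2$.

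The first $n_1$ rounds have the same law under $P^0$ and $Q$. By Markov's inequality, the event
$$\{T_i(n_1)+T_k(n_1)\le(2\bar p+\epsilon)n\}$$
has $P^0$-probability bounded away from zero. At least one of $J_n\ne i$ and $J_n\ne k$ always holds. After passing to a subsequence and possibly exchanging $i$ and $k$, the intersection of this event with $\{J_n\ne i\}$ also has probability bounded away from zero.

Obtain $P^+$ from $P^0$ by raising arm $i$ and lowering arm $k$, each by $\delta/2$, in the first $n_1$ rounds. Lemma 6(b) gives
$$P^+(J_n\ne i)\ge\exp\big(-\chi(\bar p+\epsilon/2)\delta^2n-o(n)\big).\tag{3}$$

Under $P^+$, we have $\mathbb E(G_i-G_l)\ge(1-\epsilon)\delta n-O(1)$ for every $l\ne i$. Let $\delta'=(1-\epsilon-2/\sqrt K)\delta$. By Hoeffding's inequality, arm $i$ is best with gap at least $\delta'$, except with probability at most $K\exp(-4\delta^2n/K+O(1))$. For small $\epsilon$ we have $\chi(\bar p+\epsilon/2)<4/K$, so this probability is negligible compared with the right side of (3). Hence $\bar e(n,\delta')$ satisfies the lower bound in (3), and
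$$\frac BK\Big(1-\epsilon-\frac2{\sqrt K}\Big)^2\le\chi\Big(\bar p+\frac\epsilon2\Big).\tag{4}$$
All coordinates of $p$ but one are at least $\bar p$.

**Adding the constraints.** Use (2) for $2\le k\le K/\ln K$, and (4) for all but one of the larger indices. Sum, and let $\epsilon\to0$:
$$1\ge\frac A2\cdot\frac{\ln K-\ln\ln K-1}{\ln K}+B\Big(1-\frac2{\sqrt K}\Big)^2\Big(1-\frac1{\ln K}-\frac1K\Big).$$
The coefficients of $A/2$ and $B$ are both $1-O(\ln\ln K/\ln K)$. ∎

### B.2 Proof of Theorem 2

Let $\Lambda=\sum_{l=3}^K1/(l+1)=\ln K-O(1)$. Put $\xi=\Lambda^{-1/2}$ and $\delta=\xi/7$, and take $K$ large enough that $\xi<1/42$. It suffices to show that $A/(2\ln K)\le(1-\delta)/\Lambda$. Suppose the opposite.

An arm has *level* $z$ if its mean is $1/2+\gamma z$, where $\gamma>0$ is small. Call a Bernoulli problem *regular* if $\Delta_{(1)}=2\gamma$ and $\Delta_{(r)}\ge r\gamma$ for all $r$. Such a problem has $H_{\rm BOB}=1/(2\gamma^2)$. The *cost* of a model against $\nu$ is the expected sum, over all pulls, of the squared difference between the two levels of the pulled arm.

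All levels below lie in $[-K-1,2]$. Take $\gamma$ small enough, and suppose that Lemma 6(c) applies to a regular $\nu$. Then (1) gives
$$\liminf\ \frac{\text{cost}}{\text{horizon}}\ge\frac{2(1-\delta)}\Lambda.\tag{5}$$

**The model.** Let $Q$ give each arm $l$ the level $-(l+1)$. Along a sequence of times $t$, let $\mathbb E_QT_l(t)/t\to p_l$. By the definition of $\Lambda$, some $k\ge3$ has $p_k(k+1)\le1/\Lambda$. Set
$$\theta=\frac{2-\xi}{k+1-\xi}\le\frac12,\qquad n=\lceil t/\theta\rceil.$$
The model $P$ follows $Q$, except that arm $k$ has level $-\xi$ in rounds $t+1,\dots,n$. The levels of arm $k$ then sum to $-2n+O(1)$, and those of arm 1 sum to $-2n$. Pass to a subsequence along which $\mathbb E_PT_l(n)/n\to\pi_l$ for all $l$. Since the learner is anytime, $p$ and $\pi$ do not depend on the horizons used below.

**First comparison.** Obtain $\nu$ from $Q$ by moving arm $k$ to level $0$. It is regular, with best arm $k$. Under $P$, arms $1$ and $k$ tie in expectation up to $O(1)$, so (5) applies. The limiting cost per round is at most $\theta p_k(k+1)^2+\pi_k\xi^2$. Also $\theta(k+1)=2-\xi+\theta\xi\le2-\xi/2$. Hence
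$$2(1-\delta)\le2-\xi/2+\Lambda\pi_k\xi^2.\tag{6}$$

**Second comparison.** Fix $l\notin\{1,k\}$. Obtain $\nu'$ from $Q$ by moving arm $k$ to level $-\xi$ and arm $l$ to level $2-\xi$. Arm $l$ is best, arm $k$ has gap $2\gamma$, and every other arm $i$ has gap at least $(i+2)\gamma$. So $\nu'$ is regular.

Follow $P$ for $n$ rounds, and then follow $\nu'$ until the horizon $n'=\lfloor n(l+1)/2\rfloor$. The summed levels of arms $l$ and $k$ differ by $-n(l-1)+2(n'-n)+O(1)=O(1)$, so (5) applies. The limiting cost divided by $n$ is at most
$$\theta p_k(k+1-\xi)^2+\pi_l(l+3)^2\le2/\Lambda+\pi_l(l+3)^2.$$
Thus $(1-\delta)(l+1)\le2+\Lambda\pi_l(l+3)^2$. Using $(1+x)^{-2}\ge1-2x$ with $x=2/(l+1)$, we get
$$\Lambda\pi_l\ge\frac{1-\delta}{l+1}-\frac6{(l+1)^2}.$$

Summing over $l\notin\{1,k\}$ gives $\Lambda(1-\pi_k)\ge(1-\delta)\Lambda-3$, that is, $\Lambda\pi_k\le\delta\Lambda+3$. Inserting this in (6) gives $\xi/2\le3\delta+3\xi^2$. Since $\delta=\xi/7$, this forces $\xi\ge1/42$, a contradiction. ∎

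### B.3 Proof of Theorem 3

Let $Q$ have means $1/2-\Delta_k$ for $k=1,\dots,K$. Along a sequence of times $t$, let $\mathbb E_QT_k(t)/t\to p_k$. Obtain $\nu^k\in\boldsymbol\Delta_1$ from $Q$ by raising arm $k$ to mean $1/2$.

Follow $Q$ for $t$ rounds, and then $\nu^k$ until $n=\lfloor t\Delta_k/\Delta_1\rfloor\ge t$. Arm $k$ has expected total $n/2-t\Delta_k$. An arm in $\{1,2\}\setminus\{k\}$ has expected total $n/2-n\Delta_1$, which is at least as large. Lemma 6(c), inequality (1) and the anytime property give
$$\frac{\mathcal E(\nu^k)}{\Delta_1\Delta_k}\le\frac{2p_k}{1-4\Delta_K^2}.$$
Summing over $k$ gives $H_\Sigma\min_k\mathcal E(\nu^k)\le2/(1-4\Delta_K^2)$. ∎

## Appendix C. Upper bounds in the best of both worlds

We prove Theorem 4. We repeatedly use Hoeffding's lemma: if $X$ lies in an interval of length $z$, then $\mathbb Ee^{\theta(X-\mathbb EX)}\le e^{\theta^2z^2/8}$ for all real $\theta$.

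### C.1 The batches

The shifted weights sum to at most $1$, and $\sum_{d,R\ge1}(dR)^{-5/4}\le25$. So $\sum_kq_{k,b}\le(1-\eta)\kappa$, and
$$\sum_k\lceil\tau_bq_{k,b}/\kappa\rceil\le(1-\eta)\tau_b+K\le\tau_b.$$
The counts $N_{k,b}$ therefore exist. They are chosen as a function of $\mathcal F_{b-1}$, the history of the first $b-1$ batches.

Let $t_b=\tau_1+\dots+\tau_b$. Since $\eta\tau_b\ge2$, we have $(1+\eta/2)\tau_b\le\tau_{b+1}\le(1+\eta)\tau_b$. Summing these inequalities gives
$$t_{b+1}\ge(1+\eta/2)t_b,\qquad\tau_b\le\eta t_{b-1}+K/\eta.\tag{7}$$
Let $L$ be the batch that contains round $n$, and let $T=t_L\le(1+\eta)n+K/\eta$. We complete this batch by giving all arms reward zero after round $n$. This changes neither $G_k$ nor $\widehat G_k$.

**Lemma 7 (One batch).** *Assign $\tau$ rounds to the arms uniformly at random, with $N_k=p_k\tau\ge1$ rounds for arm $k$. For fixed rewards in $[0,1]$ and $i\ne k$, let*
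$$D=\frac1{p_i}\sum_{t:I_t=i}g_{i,t}-\frac1{p_k}\sum_{t:I_t=k}g_{k,t}.$$
*Then $\mathbb ED=\sum_t(g_{i,t}-g_{k,t})$ and, for all real $\theta$,*
$$\mathbb Ee^{\theta(D-\mathbb ED)}\le\exp\Big(\frac{\theta^2\tau}8\Big(\frac1{p_i}+\frac1{p_k}+6\Big)\Big).$$

*Proof.* The formula for the mean is immediate. By symmetry, assume $p_i\le1/2$. Draw the rounds of arm $i$ one at a time without replacement, then those of arm $k$, and consider the Doob martingale of $D$.

Suppose that the $l$-th draw for arm $i$ is round $t$. The conditional expectation of $D$ depends on $t$ only through
$$\frac1{p_i}\Big(1-\frac{N_i-l}{\tau-l}\Big)g_{i,t}+\frac{\tau}{\tau-l}\,g_{k,t}.$$
The two coefficients are nonnegative, and their sum is $\tau/(p_i(\tau-l))\le1/(p_i(1-p_i))$. A draw $t$ for arm $k$ enters only through $g_{k,t}$, with a coefficient of absolute value at most $1/p_k$.

The squared conditional ranges therefore sum to at most $\tau/(p_i(1-p_i)^2)+\tau/p_k$. Use $(1-p)^{-2}\le1+6p$ on $[0,1/2]$, and apply Hoeffding's lemma to each increment. ∎

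### C.2 The adversarial case

Let arm 1 be best, and let $\Delta=\Delta^g_{(1)}$. Every share is at least $w_K/\kappa$, and $3w_K\le3s\le\eta\kappa$. So for $j\ne1$,
$$1/p_{1,b}+1/p_{j,b}+6\le2(1+\eta)\kappa/w_K.$$
Apply Lemma 7 conditionally in each batch, and then Chernoff's bound:
$$\mathbb P(\widehat G_j\ge\widehat G_1)\le\exp\Big(-\frac{n^2}{T}\cdot\frac{w_K\Delta^2}{(1+\eta)\kappa}\Big).$$
Now $n^2/T\ge2n-T\ge(1-\eta)n-K/\eta$, and $Kw_K\Delta^2\le1$. Also $(1+\eta)\kappa/(1-\eta)\le1+C\varepsilon$. A union bound over $j$ proves the adversarial claim.

### C.3 The stochastic case

**Setup.** Label the arms by decreasing mean, and write $\Delta=\Delta_1=\Delta_2$. Fix a competitor $j\ne1$. We call the arms other than $1$ and $j$ the *crowd*. Define
$$a=\frac{\min_rw_r\Delta_r}\kappa=\frac1{\kappa\Delta H_w},\qquad\sigma_b=a\tau_b,\qquad u_{k,b}=\frac a{p_{k,b}},\qquad\omega=\eta a\Delta T+\eta^{-2}.$$
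Here $\sigma_b$ is a rescaled batch length and $u_{k,b}$ is a rescaled variance. All error terms will be multiples of $\omega$.

We have $\kappa a\le\min(s\Delta,1/K)$ and $s\le1$. It follows that
$$a\le\eta\Delta,\qquad u_{k,b}\le\frac{\kappa a}{q_{k,b}}\le\bar u:=\frac{\min(K\Delta,1)}\eta.$$
Let $f\le L$ be the first batch with $t_f>\eta^2T/K$, and let $\mathcal B=\{f,\dots,L-1\}$, which may be empty. By (7),
$$a\bar u\,t_f\le2\omega,\qquad\Delta\sigma_L\le\omega,\qquad|\mathcal B|\le\frac3\eta\ln\frac K{\eta^2}.\tag{8}$$

For $b<L$, put $Z_{k,b}=X_{k,b}-\mu_k$. Given $\mathcal F_{b-1}$, these variables are independent across arms. For real $\theta$ and $z\ge0$, they satisfy
$$\mathbb E[e^{\theta\sigma_bZ_{k,b}}\mid\mathcal F_{b-1}]\le e^{\theta^2\sigma_bu_{k,b}/8},\qquad\mathbb P(\pm Z_{k,b}>z\mid\mathcal F_{b-1})\le e^{-2\sigma_bz^2/u_{k,b}}.\tag{9}$$
Let $x_b=\mu_1-X_{1,b}$ and $y_b=X_{j,b}-\mu_2\le Z_{j,b}$. Then $X_{j,b}-X_{1,b}+\Delta=x_b+y_b$. We write $z^+$ and $z^-$ for the positive and negative parts of $z$.

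The number of nearly optimal arms enters through
$$r_0=\max\{r\le\min(K,\eta^{-4}):\Delta_r\le4\Delta\},\qquad\ell=\lceil r_0^{1/4}\rceil,\qquad v=12\eta\ell\Delta,\qquad h=2^{10}\ell.$$
Note that $\eta\ell\le1$ and $\ell^4\le16r_0$.

For $b\in\mathcal B$, three variables measure the noise of the crowd:

- $U_b$ is the least $U\ge0$ such that $|Z_{i,b}|\le\max(\Delta_i,U)/4$ for all crowd arms $i$.
- $V_b$ is the $(m-1)$-th largest gap among the crowd arms with $Z_{i,b}>\eta\Delta_i$.
- $O_b$ is the $h$-th largest value of $(X_{i,b}-\mu_2)^+$ in the crowd.

An order statistic is zero if there are too few arms to define it. Set
$$\Gamma_b=\max\{U_b/128,\ V_b,\ O_b-\eta\Delta\}\quad(b\in\mathcal B),\qquad\Gamma_{f-1}=\bar u.$$

**Lemma 8 (From ranks to variances).** *Let $b\in\mathcal B$, let $k$ be any arm, and let $\xi=\mu_1-X_{k,b}$. Then:*

*(a) $u_{k,b+1}\le\max\{3\eta\Delta,\ \Gamma_b,\ \xi/(1-\eta)\}$.*

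*(b) If $\xi\le3\Delta$, then $u_{k,b+1}\le\max\{v,\Gamma_b\}$.*

*(c) If $y_b>O_b$, then $u_{j,b+d}\le2^{20}\eta\Delta$ for $1\le d\le\ell$.*

*Proof.* Write $R=R_{k,b}$ and $u=u_{k,b+1}$. Put $r=\max(R-1,1)$ if $R\le2m$, and $r=R-m$ otherwise. In both cases $R\le2r$.

If $r\le\eta^{-4}$, then $\kappa a\le s\Delta_r/r$ and $q_{k,b+1}\ge(s/\eta)(2r)^{-5/4}$. Hence
$$u\le3\eta r^{1/4}\Delta_r.\tag{10}$$

The top $R$ ranks contain at least $R-2$ crowd arms, and each of them satisfies $\Delta_i-Z_{i,b}\le\xi$. There are three cases.

- *$R\le2$.* Then $r=1$, and (10) gives $u\le3\eta\Delta$.
- *$3\le R\le2m$.* Then (10) and $\eta\le2^{-36}$ give $u\le\Delta_r/128$. One of these crowd arms has a label $i\ge R-1=r$. Either $\Delta_i\le U_b$, or $Z_{i,b}\le\Delta_i/4$ and so $\Delta_i\le4\xi/3$. Thus $\Delta_r\le\max(U_b,4\xi/3)$.
- *$R>2m$.* Then $q_{k,b+1}\ge w_r$, so $u\le\Delta_r$. Any of these crowd arms with $\Delta_i>\max(V_b,\xi/(1-\eta))$ has $Z_{i,b}>\eta\Delta_i$. By the definition of $V_b$, there are at most $m-2$ such arms. At least $r$ crowd arms remain, so $\Delta_r\le\max(V_b,\xi/(1-\eta))$.

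This proves (a).

For (b), first suppose that $\Delta_r>4\Delta$. Since $\xi\le3\Delta$, the last two cases give $\Delta_r\le U_b$ and $\Delta_r\le V_b$ respectively, so $u\le\Gamma_b$. Now suppose that $\Delta_r\le4\Delta$. If $r\le\eta^{-4}$, then $r\le r_0$, and (10) gives $u\le v$. Otherwise $r_0=\eta^{-4}$ and $R>2m$, so $u\le4\Delta\le v$.

For (c), at most $h-1$ crowd arms can precede $j$, so $R_{j,b}\le h+1\le2^{11}\ell$. Thus $q_{j,b+d}\ge(s/\eta)(2^{11}\ell^2)^{-5/4}$. Also $\kappa a\le w_{r_0}\Delta_{r_0}\le4s\Delta/r_0\le64s\Delta/\ell^4$. Dividing gives the claim. ∎

The next lemma shows that the noise of the crowd contracts from one batch to the next.

**Lemma 9 (The crowd).** *For $b\in\mathcal B$,*
$$\mathbb E\big[e^{\sigma_b(7\Gamma_b-2\Gamma_{b-1})}\mid\mathcal F_{b-1}\big]\le15K^m.$$

*Proof.* Write $\sigma=\sigma_b$ and $\Gamma=\Gamma_{b-1}$. We first show that every crowd arm $i$ satisfies
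$$u_{i,b}\le\max\{2\Delta_i,\,256\Gamma\},\qquad u_{i,b}\le\max\{v,\,256\Gamma,\,4(\Delta_i-\Delta)\}.\tag{11}$$
For $b=f$, both bounds follow from $u_{i,f}\le\bar u$. For $b>f$, let $\xi=\mu_1-X_{i,b-1}$. Then $\xi\le\frac54\max(\Delta_i,128\Gamma)$, and Lemma 8(a) gives the first bound. The first bound implies the second if $\Delta_i\ge2\Delta$ or $\Delta_i\le128\Gamma$. In the remaining case $\xi\le3\Delta$, and Lemma 8(b) applies.

Now condition on $\mathcal F_{b-1}$. Fix $z\ge\Gamma/4$, and put $\psi=\sigma(8z-2\Gamma)\ge0$. We bound three tails using (9), (11) and the inequality
$$\frac{x^2}{\max(x,y)}\ge x-\frac y4\qquad(x>0,\ y\ge0).$$

*The tail of $U_b$.* If $U_b>128z$, then some crowd arm has $|Z_{i,b}|>x/4$, where $x=\max(\Delta_i,128z)$. We have $u_{i,b}\le2\max(x,128\Gamma)$. For one arm, the probability is therefore at most $2e^{-\sigma(x-32\Gamma)/16}\le2e^{-\psi}$.

*The tail of $V_b$.* If $V_b>z$, then $m-1$ crowd arms with $\Delta_i>z$ have $Z_{i,b}>\eta\Delta_i$. We have $u_{i,b}\le256\max(\Delta_i,\Gamma)$, so the probability for one arm is at most $e^{-\eta^2\psi/1024}$. Since $(m-1)\eta^2\ge1024$, independence and a union bound give $K^{m-1}e^{-\psi}$.

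*The tail of $O_b$.* If $O_b>z+\eta\Delta$, then $h$ crowd arms have $Z_{i,b}>x$, where $x=z+\eta\Delta+\Delta_i-\Delta$. The second bound in (11) gives $4u_{i,b}/h\le\max(x,\Gamma+\eta\Delta)$. Hence
$$\frac{2hx^2}{u_{i,b}}\ge8x-2(\Gamma+\eta\Delta)\ge8z-2\Gamma.$$
The probability for one arm is at most $e^{-\psi/h}$. Independence and a union bound give $K^he^{-\psi}$.

Since $h\le m-1$, the three bounds give $\mathbb P(\Gamma_b>z)\le2K^me^{-\sigma(8z-2\Gamma)}$. This also holds trivially for $0\le z<\Gamma/4$. Finally,
$$\mathbb Ee^{7\sigma\Gamma_b}=1+\int_0^\infty7\sigma e^{7\sigma z}\,\mathbb P(\Gamma_b>z)\,dz\le1+14K^me^{2\sigma\Gamma}.\qquad∎$$

**An exponential moment bound.** Let $\lambda=2-5\eta$ and
$$Y=\lambda a\,(\widehat G_j-\widehat G_1+n\Delta).$$
Batch $b<L$ contributes $Y_b=\lambda\sigma_b(x_b+y_b)$ to $Y$. Let $Y_L=Y-\sum_{b<L}Y_b$. Put $\iota_b=\mathbf 1\{y_b>O_b\}$ for $b\in\mathcal B$, and $\iota_L=1$. Define
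$$W_b=\begin{cases}Y_b-\sigma_b\bar u,&b<f,\\[2pt] \sigma_b\big[(4x_b^+-2u_{1,b})+\iota_b(\lambda y_b-\tfrac12u_{j,b})+(7\Gamma_b-2\Gamma_{b-1})\big],&b\in\mathcal B,\\[2pt] Y_L-\tfrac12\sigma_L(u_{1,L}+u_{j,L}+10a),&b=L.\end{cases}$$
We bound $\mathbb E[e^{W_b}\mid\mathcal F_{b-1}]$ in each case.

- For $b<f$, it is at most $1$, by (9) and $\lambda\le2$.
- For $b\in\mathcal B$, we have
$$e^{W_b}\le\big(1+e^{\sigma_b(4x_b-2u_{1,b})}\big)\big(1+e^{\sigma_b(\lambda y_b-u_{j,b}/2)}\big)\,e^{\sigma_b(7\Gamma_b-2\Gamma_{b-1})}.$$
The three factors depend on arm $1$, on arm $j$ and on the crowd, so they are conditionally independent. By (9) and Lemma 9, the expectation is at most $60K^m$.
- For $b=L$, first condition also on the rewards of the batch, and apply Lemma 7 with $\theta=\lambda a$. Then average over the rewards. For $t\le n$, the variables $g_{j,t}-g_{1,t}+\Delta$ are independent, with nonpositive mean and range at most $2$. By Hoeffding's lemma, they change the constant $6$ of Lemma 7 into at most $10$. The expectation is thus at most $1$.

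With $W=\sum_{b\le L}W_b$, we obtain
$$\mathbb Ee^W\le(60K^m)^{|\mathcal B|}.\tag{12}$$

**Lemma 10 (Telescoping).** *On every sample path, $Y\le W+2^{20}\omega$.*

*Proof.* For $b\in\mathcal B$, we have
$$\lambda x_b-4x_b^+\le-(2+5\eta)x_b^+,\qquad(1-\iota_b)\lambda y_b\le2\eta\Delta+2\Gamma_b-\lambda y_b^-.$$
Define a charge $c_b$ for $f\le b\le L$, and a credit $\rho_b$ for $b\in\mathcal B$:
$$c_b=2u_{1,b}+\tfrac12\iota_bu_{j,b}+2\Gamma_{b-1},\qquad\rho_b=(2+5\eta)x_b^++\lambda y_b^-+5\Gamma_b.$$
Then
$$Y-W\le a\bar u\,t_{f-1}+2\eta a\Delta T+5a\sigma_L+\sum_{b=f}^L\sigma_bc_b-\sum_{b=f}^{L-1}\sigma_b\rho_b.$$
We have $c_f\le\frac92\bar u$ and $5a\le\Delta$. By (8),
$$Y-W\le12\omega+\sum_{b=f+1}^L(\sigma_bc_b-\sigma_{b-1}\rho_{b-1}).\tag{13}$$

Fix $b>f$. Lemma 8(a) gives
$$u_{1,b}\le3\eta\Delta+\Gamma_{b-1}+\frac{x_{b-1}^+}{1-\eta}.$$
For arm $j$, let $\xi=\Delta-y_{b-1}$. If $\xi>3\Delta$, then $\xi/(1-\eta)\le2y_{b-1}^-$. So parts (a) and (b) of Lemma 8 together give
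$$u_{j,b}\le v+\Gamma_{b-1}+2y_{b-1}^-.$$

Call $b$ *fresh* if $\iota_b=1$ and $\iota_{b'}=0$ for all $b'\in\mathcal B$ with $b-\ell\le b'<b$. If $\iota_b=1$ and $b$ is not fresh, Lemma 8(c) gives $u_{j,b}\le2^{20}\eta\Delta$. In all cases, therefore,
$$c_b\le\Big[\frac{2x_{b-1}^+}{1-\eta}+y_{b-1}^-+\frac92\Gamma_{b-1}\Big]+(6+2^{19})\eta\Delta+\frac v2\,\mathbf 1\{b\text{ is fresh}\}.$$
The bracket multiplied by $1+\eta$ is at most $\rho_{b-1}$, and $\sigma_b\le(1+\eta)\sigma_{b-1}$. So the credits in (13) absorb the brackets. The middle terms contribute at most $(6+2^{19})\omega$.

Fresh batches are more than $\ell$ apart, and $\sigma_b$ is increasing. Each fresh $b$ except the last therefore has $\sigma_b\le(\sigma_{b+1}+\dots+\sigma_{b+\ell})/\ell$, and these blocks are disjoint subsets of $\{1,\dots,L\}$. Hence
$$\frac v2\sum_{b\text{ fresh}}\sigma_b\le\frac v2\Big(\frac{aT}\ell+\sigma_L\Big)\le6\eta a\Delta T+6\Delta\sigma_L\le12\omega.$$
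The total is at most $(30+2^{19})\omega\le2^{20}\omega$. ∎

**Conclusion.** If $\widehat G_j\ge\widehat G_1$, then $Y\ge\lambda a\Delta n$. Lemma 10, inequality (12), Markov's inequality and a union bound over $j$ give
$$e_\nu(n)\le K(60K^m)^{|\mathcal B|}\exp\big(-\lambda a\Delta n+2^{20}\omega\big).$$
Since $T\le(1+\eta)n+K/\eta$ and $aK\le1$, we have $\omega\le2\eta a\Delta n+2\eta^{-2}$. Recall that $a\Delta=1/(\kappa H_w)$. Thus
$$\ln e_\nu(n)\le\ln K+|\mathcal B|\ln(60K^m)+2^{21}\eta^{-2}-\frac{2(1-2^{21}\eta)\,n}{\kappa H_w}.$$

For $\eta\le2^{-36}$, (8) gives $|\mathcal B|\le\frac14\eta^{-2}\ln K$, and $\ln(60K^m)\le2\eta^{-3}\ln K$. The three positive terms therefore sum to at most $\eta^{-5}\ln^2K$. Finally, $\kappa/(1-2^{21}\eta)\le1+C\varepsilon$. This completes the proof of Theorem 4. ∎

## Appendix D. On the complexities $H_w$, $H_\Sigma$, and $H_{\rm BOB}$

**Proof of Corollary 5.** LastRank is anytime. It is robust by Theorem 4, because $w_K>0$.

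For part 1, take $w_r=\alpha/(r\overline{\log}K)+(1-\alpha)/K$ and $1/\eta=\max(2^{36},\lceil\sqrt{\ln K}\rceil)$. Then
$$\frac1{H_w}\ge\frac\alpha{H_{\rm BOB}(1+\ln K)},\qquad w_K\ge\frac{1-\alpha}K,\qquad s\le\frac1{\ln K}+\frac{\eta^{-4}}K.$$
Thus $\varepsilon=O(1/\sqrt{\ln K})$, and Theorem 4 gives the stated pair. Theorem 1 gives the converse. Part 2 follows from the case $\alpha=1$ and Theorem 2.

For part 3, put $\Delta_0=\Delta_1$ and $w_r=\Delta_1/((N+1)\Delta_{r-1})$. This is a weight vector. Every $\nu\in\boldsymbol\Delta_1$ has $\Delta_{(1)}=\Delta_1$ and $\Delta_{(r)}\ge\Delta_{r-1}$, so
$$H_w(\nu)\le\frac{N+1}{\Delta_1^2}=\Big(1+\frac1N\Big)H_\Sigma.$$
Also $s\le\eta^{-4}/N$. The choice $1/\eta=\max(2^{36},\lceil N^{1/6}\rceil)$ gives $\varepsilon=O(N^{-1/6})$, and Theorem 4 concludes. ∎

**One learner for all regimes.** Take $\eta=2^{-36}$, so that $\varepsilon$ is bounded by a constant. Let $w_r$ be proportional to
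$$\frac1{r\ln(e^2K)}+\frac1{r\ln^2(e^2r)}+\frac1{r\ln^2(e^2K/r)},$$
normalized to sum to one. Each of the three terms is nonincreasing in $r$, and its sum over $r\le K$ is bounded by a constant. The third term gives $w_K\ge c/K$, so the adversarial exponent is at least $c/H_{\rm UNIF}$. The first gives $H_w\le CH_{\rm BOB}\ln K$ on every problem.

Now let $\Delta_r=\Delta_1(r/2)^\beta$ for $r\ge2$, with $\beta\ge0$ fixed.

- If $\beta<1$, the third term gives $H_w=O(H_{\rm BOB})$, since $\max_rr^{1-\beta}\ln^2(e^2K/r)=O(K^{1-\beta})$.
- If $\beta>1$, the second term gives $H_w=O(H_{\rm BOB})$, since $\max_rr^{1-\beta}\ln^2(e^2r)=O(1)$.
- If $\beta=1$, then $H_\Sigma\sim H_{\rm BOB}\ln K$.

In each case $H_w=O(H_\Sigma)$, with a constant that depends only on $\beta$. The same holds throughout $\boldsymbol\Delta_1$, where each sorted gap is within a factor $2^\beta$ of the profile. By Theorem 3, this order is optimal among anytime robust learners.
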